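# Rate Allocation in Mismatched Multiterminal Source Coding: A Corrected Threshold and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source is estimated from noisy observations that $L$ encoders compress separately under a total rate budget. Song, Rini, Kipnis and Goldsmith (arXiv:1605.03755) state optimal rate allocations for a Gaussian and a binary version of this problem. Both theorems are false as printed, already for three encoders. The Gaussian theorem becomes true when its activation threshold is replaced by the slope of a tangent through the origin, and it then follows from one scalar inequality. Like the original, this corrected rule applies when its rates add up to the budget. For an arbitrary budget and arbitrary signal-to-noise ratios, we show that one of at most $L$ specified allocations is optimal, which determines exactly when the printed Gaussian rule is right. For the binary model with $L\le3$, we find all budgets at which the printed rule is optimal for every choice of noise levels.

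## I. Introduction

In remote source coding, an encoder describes a source that it sees only through noise [2]. Several such encoders reporting to one decoder give the CEO problem [3]. In the *mismatched* version [4], each encoder compresses its own observation as faithfully as it can, without regard to the source behind it. What remains to be designed is the division of the total rate.

Song, Rini, Kipnis and Goldsmith [1] address this question with a threshold rule for a Gaussian source (their Th. IV.2, which we take as the main theorem) and a greedy rule for a binary source (their Th. V.2). **Neither theorem can be proved as stated, because both have counterexamples.** We give these and prove the following instead.

- The Gaussian rule, with one threshold changed, is optimal whenever its rates sum to the budget (Th. 2). The proof takes a few lines and replaces the Karush–Kuhn–Tucker (KKT) analysis of [1].
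- For every Gaussian instance, the optimum is the best of at most $L$ candidates. The printed allocation, when it exists, is the candidate with the most active encoders (Th. 3).
- The binary rule is optimal for $L\le2$. For $L\ge3$ and any budget strictly between $R_0\approx1.05$ bits and $L$ bits, it fails for some noise levels. For $L=3$ it is optimal at all other budgets (Th. 5).

All statements about [1] refer to its arXiv text. We have not examined the conference version.

Sec. II sets up the problem and Sec. III reviews earlier work. Secs. IV and V treat the two models, and Sec. VI concludes.

## II. Problem Formulation

Encoder $l\in\{1,\dots,L\}$ observes a noisy version $Y_l$ of the source $X$ and receives a rate $R_l\ge0$. It is *active* if $R_l>0$. Let $\hat Y_l$ be the output of the test channel that attains the distortion-rate function of $Y_l$ at rate $R_l$, the $L$ test channels being independent.

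The mismatched distortion-rate function $D(\mathbf R)$ is the least expected distortion in estimating $X$ from $(\hat Y_1,\dots,\hat Y_L)$. Its operational meaning is discussed in [4] and is not needed here. Given a budget $R>0$, an allocation $\mathbf R=(R_1,\dots,R_L)$ is *optimal* if it minimizes $D$ subject to
$$\sum_{l=1}^L R_l\le R. \tag{1}$$

There are two models, each with noises independent of one another and of $X$.

- **Gaussian source, quadratic distortion.** Here $Y_l=\sqrt{\gamma_l}X+Z_l$, with $X$ and $Z_l$ standard normal and $\gamma_1\ge\dots\ge\gamma_L>0$. Encoders with $\gamma_l=0$ carry no information and are discarded.
- **Binary source, Hamming distortion.** Here $Y_l=X\oplus Z_l$, with $X\sim\mathrm{Bern}(1/2)$, $Z_l\sim\mathrm{Bern}(p_l)$ and $0\le p_1\le\dots\le p_L\le1/2$. We may assume that no encoder receives more than one bit.

**Notations:** Rates are in nats in the Gaussian model and in bits in the binary model. The binary entropy is $h$, and $h^{-1}$ takes values in $[0,1/2]$.

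## III. Related Results

The Gaussian CEO problem and its rate allocation are studied in [5], [6]. The closest work to ours is [1], whose formula for the rate of an active encoder we keep. The tools below come from resource allocation with S-shaped returns.

- **Lagrangian sufficiency.** Everett [7] observed that a global maximizer of the Lagrangian which exhausts the budget is optimal, with no convexity assumption. The tangent slope as the cut-off price for a sigmoidal utility appears in Lee, Mazumdar and Shroff [8]. Th. 2 applies these two ideas.
- **Structure of optima.** It is classical that at most one active variable lies in the strictly convex part of its return curve; see Ginsberg [9]. Fravel, Hildebrand and Travis [10] treat identical antisymmetric curves, and Udell and Boyd [11] show that general sigmoidal programming is NP-hard. Th. 3 combines the classical observation with a convexity property of the particular curves that arise here.

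## IV. Gaussian Source with Gaussian Noise and Quadratic Distortion

**Proposition 1** ([4]). *In the Gaussian model, $D(\mathbf R)=1/(1+F(\mathbf R))$, where*
$$F(\mathbf R)=\sum_{l=1}^L f_{\gamma_l}(R_l),\qquad f_\gamma(r)=\frac{\gamma(e^{2r}-1)}{e^{2r}+\gamma}.$$

*Proof.* For an active encoder, $\hat Y_l$ is a multiple of $Y_l$ plus independent Gaussian noise of variance $(\gamma_l+1)/(e^{2R_l}-1)$. Its signal-to-noise ratio for $X$ is therefore $f_{\gamma_l}(R_l)$, and these ratios add. ∎

We must thus maximize $F$. With $z=r-\frac12\ln\gamma$,
$$f_\gamma(r)=\frac{\gamma-1}{2}+\frac{\gamma+1}{2}\tanh z,\qquad f_\gamma'(r)=\frac{\gamma+1}{2\cosh^2z},\qquad f_\gamma''=-2f_\gamma'\tanh z. \tag{2}$$
Two slopes matter, the largest marginal gain and the largest average gain:
$$\sigma(\gamma)=\max_{r\ge0}f_\gamma'(r)=\begin{cases}2\gamma/(\gamma+1),&\gamma\le1,\\ (\gamma+1)/2,&\gamma\ge1,\end{cases}\qquad\quad \tau(\gamma)=\sup_{r>0}\frac{f_\gamma(r)}{r}.$$

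For $\gamma\le1$, $f_\gamma$ is concave on $[0,\infty)$ and $\tau=\sigma$. For $\gamma>1$ we have $\tau<\sigma$. Indeed, $f_\gamma(r)/r$ is an average of $f_\gamma'$, so it is below $\sigma$ for each $r$, and so are its limits at $0$ and $\infty$.

For $0<\nu\le\sigma(\gamma)$, the only solution of $f_\gamma'(r)=\nu$ with $f_\gamma''(r)\le0$ is
$$\rho_\gamma(\nu)=\tfrac12\ln\gamma+\operatorname{arcosh}\sqrt{\frac{\gamma+1}{2\nu}}\ \ge0. \tag{3}$$
Equivalently, $\rho_\gamma(\nu)=\frac12\ln g(\nu,\gamma)$, where
$$g(\nu,\gamma)=\frac\gamma\nu\Big(\gamma+1-\nu+\sqrt{(\gamma+1)(\gamma+1-2\nu)}\Big)$$
is the function used in [1].

The *printed rule* gives encoder $l$ the rate $\rho_{\gamma_l}(\nu)$ if $\nu\le\sigma(\gamma_l)$, and zero otherwise. Th. IV.2 of [1] asserts that this is optimal whenever the rates sum to $R$ and $R\ge\frac{L_0}2\ln^+\gamma_1$, where $L_0$ is the multiplicity of $\gamma_1$.

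**Counterexample.** Take $L=3$, all $\gamma_l=4$, and a budget of three bits. The hypotheses hold with $\nu=5/2$, and the rule gives each encoder one bit. Measuring rates in bits,
$$D(1,1,1)=\frac2{11}>\frac3{17}=D\big(\tfrac32,\tfrac32,0\big).$$
By continuity the failure persists for slightly smaller $\nu$, so it is not a boundary effect. The argument in [1] assumes a zero duality gap, which need not hold when $\gamma_1>1$.

The remedy is to replace $\sigma$ by $\tau$.

**Theorem 2.** *Let $\nu>0$ and*
$$R_l^*=\begin{cases}\frac12\ln g(\nu,\gamma_l),&\nu\le\tau(\gamma_l),\\ 0,&\text{otherwise.}\end{cases}$$
*If $\sum_lR_l^*=R$, then $\mathbf R^*$ is optimal.*

*Proof.* We claim that $R_l^*$ maximizes $\psi(r)=f_{\gamma_l}(r)-\nu r$ over $r\ge0$. If $\nu>\tau(\gamma_l)$, then $\psi\le0=\psi(0)$. If $\nu<\tau(\gamma_l)$, then $\psi$ is positive somewhere and tends to $-\infty$. Its maximum is therefore interior, with $\psi'=0$ and $\psi''\le0$, and by (3) it is at $R_l^*$. The case $\nu=\tau(\gamma_l)$ follows by letting $\nu\uparrow\tau(\gamma_l)$.

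Summing over $l$, every $\mathbf R$ satisfying (1) has
$$F(\mathbf R)-F(\mathbf R^*)\le\nu\sum_l(R_l-R_l^*)\le0.\qquad∎$$

This proves the statement of [1] unchanged when $\gamma_1\le1$, and more generally when $\nu$ lies in none of the intervals $(\tau(\gamma_l),\sigma(\gamma_l)]$.

**The threshold cannot be raised.** Fix any $\gamma>1$ and any $\nu\in(\tau(\gamma),\sigma(\gamma)]$. Give $L$ identical encoders the printed rate $r=\rho_\gamma(\nu)>0$. Silencing one of them and sharing its rate among the others changes $F$ by
$$(L-1)f_\gamma\Big(r+\frac r{L-1}\Big)-Lf_\gamma(r)\ \longrightarrow\ \nu r-f_\gamma(r)>0\qquad(L\to\infty).$$
So the printed rule fails at this $\nu$ for all large $L$.

When $\gamma_1>1$, the total rate of either threshold rule jumps as $\nu$ varies, and some budgets are missed. The next theorem covers all budgets. Abbreviate $f_l=f_{\gamma_l}$ and $\rho_l=\rho_{\gamma_l}$. For $1\le k\le L$ and $r\ge0$, put
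$$\mathbf A_k(r)=\big(\rho_1(\nu),\dots,\rho_{k-1}(\nu),\,r,\,0,\dots,0\big),\qquad \nu=f_k'(r).$$
This is well defined because $\sigma$ is increasing. Let $T_k(r)$ be the sum of the entries of $\mathbf A_k(r)$.

Let $K$ be the set of $k$ for which $T_k(r)=R$ has a positive solution, and let $r_k$ be the largest solution. It exists because $T_k$ is continuous and $T_k(r)\ge r$. Note that $1\in K$ and $r_1=R$.

**Theorem 3.** *In the Gaussian model, for any $R>0$:*

*(i) Each $T_k$ is convex, and one of the allocations $\mathbf A_k(r_k)$, $k\in K$, is optimal.*

*(ii) Suppose the printed rule yields an allocation with total rate $R$ and $m$ active encoders. Then $m=\max K$ and the allocation is $\mathbf A_m(r_m)$. Hence it is optimal if and only if no $\mathbf A_k(r_k)$ with $k\in K$, $k<m$, has smaller distortion. It is always optimal if $m\le2$.*

*Proof.* See App. A. ∎

Finding the optimum thus requires at most $L$ scalar equations, each for a convex function. Part (ii) also shows that three is the least number of encoders in a counterexample.

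## V. Binary Source with Bit-Flipping Noise under Hamming Distortion

Let $\theta(r)=1-2h^{-1}(1-r)$, which is increasing and concave on $[0,1]$.

**Proposition 4** ([4]). *In the binary model, the $\hat Y_l$ are the outputs of independent binary symmetric channels with input $X$ and crossover probabilities $q_l$, where*
$$1-2q_l=(1-2p_l)\,\theta(R_l).$$
*The distortion $D(\mathbf R)$ is the error probability of the vote with weights $\log_2\frac{1-q_l}{q_l}$, ties being decided by a fair coin.*

*Proof.* The test channel flips $Y_l$ with probability $h^{-1}(1-R_l)$. Biases multiply in a cascade of such channels, and the weighted vote is the maximum a posteriori rule. ∎

Th. V.2 of [1] asserts that the *greedy allocation* $R_l=\min\{1,(R-l+1)^+\}$ is always optimal.

**Counterexample.** Take $L=3$, $R=2$ and $(p_1,p_2,p_3)=(0.2,\,0.21,\,0.21)$. Under the greedy allocation $(1,1,0)$, the first encoder outvotes the second, there are no ties, and $D=1/5$.

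Now give each encoder $2/3$ of a bit. Since $h(1/16)>1/3$, we have $q_l<0.21+0.58/16<1/4$. A majority vote then errs with probability less than
$$3(1/4)^2-2(1/4)^3=5/32<1/5.$$

**Theorem 5.** *Let $R_0=3(1-h(1/6))\approx1.05$.*

*(i) The greedy allocation is optimal for all $p_1,\dots,p_L$ if $L\le2$, if $R\ge L$, or if $L=3$ and $R\le R_0$.*

*(ii) If $L\ge3$ and $R_0<R<L$, there are $p_1,\dots,p_L$ for which it is not optimal.*

*Proof.* See App. B. ∎

The range $L\ge4$, $R\le R_0$ is not settled here, and we do not determine the binary optimum where the greedy rule fails.

## VI. Conclusions

In the Gaussian model, the activation threshold that guarantees optimality is an encoder's best average gain per unit rate. The rule of [1] uses the best marginal gain, which is larger when $\gamma>1$. With the threshold corrected, a short Lagrangian argument covers every budget that the rule meets exactly, and at most $L$ candidates cover all budgets. In the binary model, the greedy rule is optimal for two encoders but can fail for three or more.

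## Appendix

### A. Proof of Theorem 3

For an allocation $\mathbf R$, write $z_l=R_l-\frac12\ln\gamma_l$.

*Step 1: some optimum has the form $\mathbf A_k(r)$ with $r>0$.* An optimum exists by compactness, and it uses the whole budget because each $f_l$ is strictly increasing. Since $f_\gamma(r)$ is nondecreasing in $\gamma$, we may take the active encoders to be $1,\dots,k$.

Moving rate between two active encoders $i\ne j$ cannot increase $F$. Hence all active encoders have a common slope $f_l'(R_l)=\nu$, and $f_i''(R_i)+f_j''(R_j)\le0$. By (2), these conditions give
$$|z_1|\ge\dots\ge|z_k|\qquad\text{and}\qquad z_i+z_j\ge0\quad(i\ne j).$$
So at most one $z_i$ with $i\le k$ is negative. If it has $i<k$, then $z_k\ge|z_i|\ge|z_k|$. Equal slopes then force $\gamma_i=\gamma_k$, and we exchange the two rates. Now $z_l\ge0$ for all $l<k$, which means $R_l=\rho_l(\nu)$.

*Step 2: $T_k$ is convex.* Along $\mathbf A_k(r)$, for $l<k$, formula (3) reads
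$$z_l=\operatorname{arcosh}(\beta_l\cosh z_k),\qquad \beta_l=\sqrt{(\gamma_l+1)/(\gamma_k+1)}\ge1.$$
If $\beta_l=1$, then $z_l=|z_k|$. Otherwise
$$\frac{dz_l}{dr}=\frac{\beta_l\sinh z_k}{\sqrt{\beta_l^2\sinh^2z_k+\beta_l^2-1}},$$
which is increasing in $r$ and lies in $(-1,1)$. In both cases $z_l$ is a convex, 1-Lipschitz function of $r$. Thus $T_k$ is convex, and $T_2$ is nondecreasing.

*Step 3: the largest solution is best.* Let $k\in K$ with $k\ge2$, and suppose $T_k\le R$ on an interval $[s_0,r_k]$. Each $\rho_l(\mu)$ is continuous, strictly decreasing, and unbounded as $\mu\downarrow0$. So for each $s$ in the interval there is a unique $\mu(s)\in(0,f_k'(s)]$ with $\sum_{l<k}\rho_l(\mu(s))=R-s$. Put
$$\mathbf B(s)=\big(\rho_1(\mu(s)),\dots,\rho_{k-1}(\mu(s)),\,s,\,0,\dots,0\big).$$
The first $k-1$ entries decrease with $s$ and sum to $R-s$, so they are Lipschitz. For almost every $s$,
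$$\frac{d}{ds}F(\mathbf B(s))=f_k'(s)-\mu(s)\ge0.$$
Also $\mathbf B(s)=\mathbf A_k(s)$ whenever $T_k(s)=R$. Therefore
$$F(\mathbf B(s_0))\le F(\mathbf A_k(r_k)). \tag{4}$$

*Part (i).* Take the optimum $\mathbf A_k(r)$ of Step 1. If $k=1$, then $r=r_1$. Otherwise convexity gives $T_k\le R$ on $[r,r_k]$, and (4) with $s_0=r$ shows that $\mathbf A_k(r_k)$ is optimal.

*Part (ii).* Let $\nu$ be the parameter of the printed rule. Since $\sigma$ is strictly increasing, the active encoders are $1,\dots,m$, and the allocation is $\mathbf A_m(\rho_m(\nu))$. The function $T_m$ is strictly increasing for $r\ge\rho_m(\nu)$, where $z_m\ge0$. Hence $r_m=\rho_m(\nu)$.

For $k>m$, encoder $k$ is inactive, so $f_k'(r)\le\sigma(\gamma_k)\le\nu$. The first $m$ entries of $\mathbf A_k(r)$ then already sum to at least $R$. Thus $T_k(r)\ge R+r$ and $k\notin K$. The optimality criterion now follows from (i).

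If $m=1$, there is only one candidate. If $m=2$, then $T_2\le R$ on $[0,r_2]$ by Step 2. Applying (4) with $s_0=0$ shows that $\mathbf A_2(r_2)$ is at least as good as $\mathbf B(0)=\mathbf A_1(R)$. ∎

### B. Proof of Theorem 5

Put $a_l=1-2p_l$ and $b_l=a_l\theta(R_l)$. A weighted vote of at most three voters can be taken to follow either one voter or the majority of three. Hence $1-2D=\max_lb_l$ for $L\le2$, while for $L=3$,
$$1-2D=\max\Big\{b_1,\ b_2,\ b_3,\ \tfrac12(b_1+b_2+b_3-b_1b_2b_3)\Big\}. \tag{5}$$

*Part (i).* If $R\ge L$, the greedy allocation delivers every $Y_l$ exactly and is optimal.

Otherwise let $t=\theta(\min\{R,1\})$. The greedy allocation has $b_1=a_1t$, and every feasible allocation has $b_l\le a_1t$ for all $l$. This settles $L\le2$.

For $L=3$, concavity of $\theta$ bounds the last term of (5) by $\frac32a_1\theta(R/3)$. It remains to show that $\theta(R/3)\le2t/3$. The inverse of $\theta$ is
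$$c(x)=1-h\Big(\frac{1-x}2\Big)=\sum_{n\ge1}\frac{x^{2n}}{2n(2n-1)\ln2}.$$
The coefficients are positive and sum to $c(1)=1$, so $c(x)=\mathbb E[x^{2N}]$ for a random integer $N$. Two nonincreasing functions of $N$ have nonnegative covariance. For $R\le R_0$ this gives
$$c(2t/3)\ge c(2/3)\,c(t)=\frac{R_0}3\min\{R,1\}\ge\frac R3,$$
as required.

*Part (ii), $R_0<R\le2$.* Let every $a_l$ equal $a$. The greedy allocation has two active encoders and gives $1-2D=a$. Giving $R/3$ to each of three encoders yields
$$1-2D\ge\tfrac12(3ax-a^3x^3),\qquad x=\theta(R/3)>2/3.$$
This exceeds $a$ for small $a>0$.

*Part (ii), $2<R<L$.* Let $m=\lfloor R\rfloor$, $p_1=1/(1+2^{m-1})$ and $p_2=\dots=p_L=1/3$. Under the greedy allocation, the first $m$ weights are $m-1,1,\dots,1$. Their signed sum is an even integer, and it is zero with positive probability. Encoder $m+1$ has weight less than $1$. An optimal decoder therefore follows the first $m$ encoders and lets encoder $m+1$ break ties.

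Keep this decoder fixed. Its error probability is a polynomial in $q_1$ and $q_{m+1}$, whose derivative in $q_{m+1}$ is the positive probability of a tie. Now move a small rate $\varepsilon$ from encoder $1$ to encoder $m+1$. Then $q_1$ rises by at most $h^{-1}(\varepsilon)=o(\varepsilon)$. Meanwhile $q_{m+1}$ falls by at least a positive constant times $\varepsilon$, since $\theta$ is concave and strictly increasing and $R_{m+1}<1$. For small $\varepsilon$ the error probability strictly decreases, so the greedy allocation is not optimal. ∎
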